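# The Price of Unknown Reinforcement: Error Exponents under Pólya Urn Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The Pólya L-divergence depends on the number $c$ of balls added to the urn after each draw. We ask what fraction of the optimal error exponent can be kept when $c\ge0$ is unknown. The model is correctly specified, it has finitely many colors with positive proportions, and the sample size is proportional to the size of the urn.

With an explicit constant $\xi=0.50285\ldots$, there are two-color problems in which no rule keeps more than $\xi+\varepsilon$ of the exponent for all $c$. Conversely, in every problem some rule keeps at least $1/6$, and at least $\xi\sqrt{1-h}$ if the squared Hellinger separation $h$ of the problem is below one. Thus $\xi$ is the exact worst-case constant as $h\to0$. Pólya Maximum Non-parametric Likelihood with a fixed value of $c$ keeps no positive fraction in the worst case.

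**Keywords:** Pólya L-divergence, Chernoff information, adaptation, competitive minimax, Maximum Non-parametric Likelihood method

**AMS:** 60F10, 62C20

## 1 Introduction

In the large deviations approach to inference, the sampling scheme determines the criterion to be optimized. Grendár, Judge and Niven [6] studied $n$ draws from a Pólya urn with $N$ initial balls and reinforcement $c$, where $n/N\to\beta$; see also [5]. They showed that the posterior decays at a rate given by the Pólya L-divergence $L^c_\beta$. On this ground they proposed Pólya versions of the Maximum Non-parametric Likelihood (MNPL) and Empirical Likelihood (EL) methods. These methods take $c$ as an input. Our question is how far that requirement can be removed.

More precisely, a good rule errs with a probability that decays exponentially in $n$. Its efficiency at $c$ is the ratio of its exponent to the best exponent available when $c$ is known. We seek the largest efficiency that one rule can have at all $c\ge0$.

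For *iid* sampling, optimal exponents go back to Chernoff [2] and Hoeffding [8]. Large deviations minimax estimation was developed in [10], and for EL in [9]. The Sanov Theorem for Pólya sampling is due to Grendár and Niven [7]. For sampling without replacement, the rate function has recently been used to bound the width of confidence intervals [12]. In these works the sampling scheme is known. Our efficiency criterion, and the idea of weighing each nuisance value by its own optimal exponent, come from the competitive minimax theory of Feder and Merhav [4]. That theory expresses the best fraction for a given problem through an optimization. We know of no earlier bound on its value for Pólya sampling.

Let $\omega=1.68746\ldots$ be the positive root of $e^\omega=\omega+e+1$, and put

$$\xi\triangleq e^{1-\omega}=0.50285\ldots$$

For correctly specified models with finitely many colors and positive proportions, we show that no efficiency above $\xi$ can be guaranteed. We also show that $\xi$ is attained in the limit of small separation, uniformly in the model and the number of colors. Without a restriction on the separation, the guaranteed efficiency lies between $1/6$ and $\xi$, and we do not determine it. Negative $c$ is not treated. As in robust testing [1], the Hellinger distance serves as a common scale. Comparing divergences color by color is a standard device; cf. [11].

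We begin with the sampling scheme, the divergence, and the optimal exponent for known $c$. The lower bound on the loss comes next, followed by the inequalities which show that it is attained. Last, we examine the MNPL and Maximum A Posteriori (MAP) methods.

## 2 Pólya Urn with Unknown Reinforcement

An urn holds $N=N(n)$ balls of $m$ colors. Each drawn ball goes back with $c\in\{0,1,2,\dots\}$ further balls of its color. We make $n$ draws, where $n/N\to\beta\in(0,1)$, and write $\nu^n$ for the type (empirical pmf) of the sample. The sequence $N(n)$ is fixed throughout.

A *problem* consists of a closed set $\Phi$ of strictly positive pmfs, a function $\theta:\Phi\to\mathbb R$, and a tolerance $\delta\ge0$. Call $p,q\in\Phi$ *separated* if $|\theta(p)-\theta(q)|>2\delta$. We assume that separated pairs exist and that

$$h\triangleq\inf_{p,q\text{ separated}}\ \sum_{i=1}^m\eta(p_i,q_i)>0,\qquad \eta(x,y)\triangleq(\sqrt x-\sqrt y)^2 .$$

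For instance, $\Phi$ and $\theta$ may be given by estimating equations, as in EL. In a *selection problem*, $\Phi$ is finite, $\theta$ numbers its elements, and $\delta=0$.

For $r\in\Phi$ let $r^N$ be an initial configuration within $1/N$ of $r$ in each coordinate. A *rule* $T$ is a sequence of possibly randomized real statistics $T_n$ of the sample. Its error exponent at $c$ is

$$e_c(T)\triangleq\liminf_{n\to\infty}-\frac1n\log\sup_{r\in\Phi}\pi\big(|T_n-\theta(r)|>\delta\,\big|\,r^N;c\big).$$

## 3 Rescaled Pólya L-divergence

To each $c$ we attach $a\triangleq\beta c/(1+\beta c)\in[0,1)$, and likewise $a'$ to $c'$. Let $k(u,v)\triangleq u\log(u/v)-u+v$. For $0<a<1$ and $u,v\ge0$ define

$$d_a(u,v)\triangleq\min_{w\ge0}\Big\{\frac{k(u,w)}{1-a}+\frac{k(v,w)}a\Big\}.\tag{1}$$

The minimum is attained at $w=au+(1-a)v$. With this $w$,

$$d_a=\frac u{1-a}\log\frac uw+\frac va\log\frac vw,\qquad \partial_ud_a=\frac{\log(u/w)}{1-a},\qquad \partial_vd_a=\frac{\log(v/w)}a,\qquad \partial_v^2d_a=\frac u{vw}.$$

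The limiting cases are $d_0(u,v)=k(u,v)$ and $d_1(u,v)=k(v,u)$. Formulas at $a=0,1$ are read as limits.

Each $d_a$ is convex and homogeneous of degree one, hence subadditive. It vanishes on the diagonal and grows when either argument moves away from the other. Moreover,

$$d_a(u,v)=d_{1-a}(v,u),\qquad d_a(1,0)=\ell_a\triangleq\frac{\log(1/a)}{1-a}.$$

Here $\ell_a$ decreases from $\infty$ to $1$, while $a\ell_a$ increases.

For nonnegative vectors put $D_a(\nu\|q)\triangleq\sum_id_a(\nu_i,q_i)$. For pmfs, $D_0$ is the I-divergence $I$, and the Pólya L-divergence of [6] satisfies

$$L^c_\beta(q\|\nu)-L^c_\beta(\nu\|\nu)=(1-a)D_a(\nu\|q).$$

For fixed $c$, uniformly over $r\in\Phi$ and types $\nu$,

$$\frac1n\log\pi(\nu^n=\nu\,|\,r^N;c)=-(1-a)D_a(\nu\|r)+o(1);\tag{2}$$

cf. [7]. Indeed, the probability is a multinomial coefficient times $\prod_i\prod_{j<n\nu_i}(r_i^N+jc/N)\big/\prod_{j<n}(1+jc/N)$. The $r_i$ are bounded away from zero. Stirling's formula and Riemann sums therefore turn the left side of (2) into

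$$-\sum_i\nu_i\log\nu_i+\sum_i\int_0^{\nu_i}\log(r_i+\beta ct)\,dt-\int_0^1\log(1+\beta ct)\,dt+o(1),$$

which equals the right side.

## 4 Error Exponent for Known Reinforcement

Define the Chernoff information of a pair, and of the problem, by

$$C_a(p,q)\triangleq\min_{\nu\text{ a pmf}}\max\{D_a(\nu\|p),D_a(\nu\|q)\},\qquad E_a\triangleq\inf_{p,q\text{ separated}}C_a(p,q).$$

Pinsker's inequality, applied to both terms of (1), gives

$$D_a(\nu\|p)\ge2\big(\nu(S)-p(S)\big)^2\tag{3}$$

for pmfs $\nu,p$ and every set $S$ of colors. Since $h>0$, it follows that $0<E_a<\infty$.

**Two-Urn Lemma.** *Let $p,q$ be separated, let $\nu$ be a pmf, and let $c,c'\ge0$. Every rule satisfies*

$$e_c(T)\le(1-a)D_a(\nu\|p)\qquad\text{or}\qquad e_{c'}(T)\le(1-a')D_{a'}(\nu\|q).$$

*Proof.* Take a sequence of types converging to $\nu$. Given its type, the sample is uniform over the orderings, whatever the urn and the reinforcement. No value of $T_n$ is correct for both $p$ and $q$. So, for one of the two, the conditional error probability is at least $1/2$ for infinitely many $n$. Now apply (2). □

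Taking $c=c'$ gives $e_c(T)\le(1-a)E_a$. This bound is attained when $c$ is known. The set $\{q\in\Phi:D_a(\nu^n\|q)<E_a\}$ contains no separated pair. Hence the midpoint of the range of $\theta$ over this set is correct whenever the set contains $r$; cf. [9], [10]. There are at most $(n+1)^m$ types, so (2) gives the exponent $(1-a)E_a$.

In a selection problem, Pólya MNPL minimizes $D_a(\nu^n\|q)$ over $\Phi$. It has the same exponent, because an error implies $D_a(\nu^n\|r)\ge E_a$. Accordingly, we define

$$\operatorname{eff}_c(T)\triangleq\frac{e_c(T)}{(1-a)E_a}.$$

We shall also use the Chernoff information of a single color,

$$\kappa_a(x,y)\triangleq\min_{u\ge0}\max\{d_a(u,x),d_a(u,y)\}.$$

For $0<x<y$ it is attained at the point of $(x,y)$ where the two terms agree.

## 5 Lower Bound for Pólya Sampling

For $0<a\le1$ let $u_a$ and $\xi_a$ be the unique solutions in $(0,1)$ of

$$\ell_au_a=d_a(u_a,1),\qquad k(\xi_au_a,1)=\xi_a .$$

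**Lower Bound Theorem.** *Let $c\ge1$ and $\varepsilon>0$. There is a selection problem with two colors, two compositions and $h<\varepsilon$, in which every rule has*

$$\min\{\operatorname{eff}_0(T),\operatorname{eff}_c(T)\}<\xi_a+\varepsilon .$$

*Moreover, $\xi_a\to\xi$ as $c\to\infty$.*

*Proof.* For $0<\gamma<t<1$ and small $s>0$ take

$$p=(s\gamma,1-s\gamma),\qquad q=(s,1-s),\qquad\nu=(st,1-st),\tag{4}$$

and $\Phi=\{p,q\}$. Then $h\le2s$. Uniformly for $u,v\in[\gamma,1]$,

$$D_a\big((su,1-su)\,\|\,(sv,1-sv)\big)=s\,d_a(u,v)+O(s^2),$$

and the same holds at $a=0$. As $s\to0$, the Two-Urn Lemma with $c'=0$ therefore gives

$$\operatorname{eff}_c(T)\le\frac{d_a(t,\gamma)}{\kappa_a(\gamma,1)}+o(1)\qquad\text{or}\qquad\operatorname{eff}_0(T)\le\frac{k(t,1)}{\kappa_0(\gamma,1)}+o(1),$$

with remainders that do not depend on $T$.

Now let $\gamma\to0$. By continuity of $d_a$, the first ratio tends to $\ell_at/(\ell_au_a)=t/u_a$. Since $k(u,\gamma)\to\infty$ for each $u>0$, the point attaining $\kappa_0(\gamma,1)$ tends to zero. Hence $\kappa_0(\gamma,1)\to k(0,1)=1$, and the second ratio tends to $k(t,1)$. For $t=\xi_au_a$ both limits equal $\xi_a$.

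Finally, $u_a\to u_1=1/e$ as $a\to1$, and

$$k(\xi/e,1)=e^{-\omega}(e^\omega-1-\omega)=\xi .$$

Thus $\xi_a\to\xi_1=\xi$. □

The loss does not require strong reinforcement. For $\beta c=1/2$ the bound is $\xi_a\approx0.568$. Even for $\beta c=1/100$ it is $\xi_a\approx0.693$.

## 6 Attainment of the Bound

We show that divergence balls of suitable radii around two compositions cannot meet, even when they are formed with different values of $a$. The first two lemmas concern one color. We shall use

$$\min_{t\ge0}\{\lambda t+k(t,1)\}=1-e^{-\lambda},\qquad 1-e^{-\omega}=\xi(1+\omega/e).\tag{5}$$

We also use the monotone form of l'Hôpital's rule, applied twice. It says that if $f,g,f',g'$ vanish at $1$, $g''>0$, and $f''/g''$ is monotone, then $f/g$ is monotone in the same direction. For $k(u,1)$ and $\eta(u,1)$ the ratio of second derivatives is $2\sqrt u$. Thus

$$k(u,v)/\eta(u,v)\ \text{ is an increasing function of }u/v.\tag{6}$$

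**Lemma 1.**

*(i) As a function of $a$, $d_a(u,v)$ is nonincreasing if $u\ge v$ and nondecreasing if $u\le v$.*

*(ii) $d_a\le\ell_ad_1$ for $a>0$, and $d_a\le\ell_{1-a}d_{a'}$ for $a'\le a<1$.*

*(iii) If $\ell_a<2$ and $x\le u\le y$, then for all $a'\in[0,1]$ and $\lambda>0$,*

$$\frac\lambda{\ell_a}d_a(u,x)+d_{a'}(u,y)\ge(1-e^{-\lambda})\,\eta(x,y).$$

*Proof.* (i) For $u,v>0$, Taylor's formula gives

$$d_a(u,v)=\int_u^v\frac{(v-t)\,u}{t\,(au+(1-a)t)}\,dt .$$

The denominator increases in $a$ when $t<u$ and decreases when $t>u$. Boundary cases follow by passing to the limit.

(ii) For $u\le v$ the first inequality follows from (i). For $u=1\ge v$, the ratio of the second derivatives of $d_a(1,v)$ and $d_1(1,v)$ is $1/(a+(1-a)v)$, which is nonincreasing. So $d_a/d_1$ is largest at $v=0$, where it equals $\ell_a$.

By symmetry, $d_a\le\ell_{1-a}d_0$. By (i), $d_0\le d_{a'}$ when $u\le v$, and $d_a\le d_{a'}$ when $u\ge v$. This gives the second inequality.

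(iii) Let $g(v)=d_a(1,v)-\ell_a\eta(1,v)$ on $[0,1]$. Then $g(0)=g(1)=g'(1)=0$. The sign of $g''$ is that of $2\sqrt v-\ell_a(a+(1-a)v)$. This is a concave function, negative at $0$ and positive at $1$. So $g$ is first concave and then convex, and hence $g\ge0$.

Write $\sqrt u=\sqrt x+t(\sqrt y-\sqrt x)$ with $t\in[0,1]$. Since $g\ge0$,

$$d_a(u,x)\ge\ell_at^2\eta(x,y).$$

Since $u/y\ge t^2$, (i) and (6) give

$$d_{a'}(u,y)\ge k(u,y)\ge k(t^2,1)\,\eta(x,y).$$

Combine these inequalities and use (5). □

**Lemma 2.** *Let $0<x\le y$ and $0\le a<1$. Write $\kappa_a=\kappa_a(x,y)$ and $\eta=\eta(x,y)$. Then*

*(i) $\kappa_a\le\eta$ and $\kappa_a+\omega\kappa_1\le(1+\omega/e)\eta$;*

*(ii) $\kappa_a\le\frac23d_a(u,x)+d_a(u,y)$ for every $u\ge0$.*

*Proof.* We may assume $x<y$.

(i) Normalize $y=1$ and write $x=z^2$. We first show that

$$\kappa_1\le\min\{1/e,\ \eta/2\}.\tag{7}$$

Take $u=x+(1-x)/e$. Since $d_1(1/e,0)=d_1(1/e,1)=1/e$, subadditivity bounds both $d_1(u,x)$ and $d_1(u,1)$ by $(1-x)/e$.

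Next, write the point attaining $\kappa_1$ as $u=sx+(1-s)y$. Then

$$\kappa_1=sk(x,u)+(1-s)k(y,u)=sx\log x+(1-s)y\log y-u\log u .$$

The two-point logarithmic Sobolev inequality [3, Theorem A.2] bounds the last expression by $s(1-s)\eta/\Lambda$, where $\Lambda$ is the logarithmic mean of $s$ and $1-s$. As $\Lambda\ge\sqrt{s(1-s)}$, (7) follows.

*Let $z\ge1/10$.* Put $\sqrt u=z+t(1-z)$, with $t$ fixed so that $u=0.26$ when $z=1/10$. By Lemma 1(i), $\kappa_a\le\max\{k(u,x),k(1,u)\}$. Both $u/x$ and $1/u$ decrease in $z$, so by (6) the ratios $k(u,x)/\eta$ and $k(1,u)/\eta$ decrease too. At $z=1/10$,

$$\eta=0.81,\qquad k(0.26,0.01)<0.598,\qquad k(1,0.26)<0.6075 .$$

Hence $\kappa_a\le\frac34\eta$. Together with (7) and $\frac34+\frac\omega2<1.6<1+\frac\omega e$, this proves (i).

*Let $z\le1/10$.* We claim that $\kappa_a\le1-3.5z$. Note that $1-3.5z\ge0.65$.

If $a\ge0.11$, take $u=0.26$. Then $\ell_a<2.5$, so $d_a(u,x)\le\ell_au<0.65$. Also $d_a(u,1)\le k(1,u)<0.65$.

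If $a<0.11$, take $u=2\max\{a,z\}\le0.22$. When $a\ge z$ we have $d_a(u,x)\le2a\ell_a<0.55$. When $a<z$ we have $d_a(u,x)\le k(u,x)\le2z\log(2/z)<0.6$. In both cases $\log(1/u)>3/2$, and the choice $w=1$ in (1) gives

$$d_a(u,1)\le\frac{k(u,1)}{1-a}\le\frac{1-2.5u}{1-u/2}\le1-2u\le1-4z .$$

This proves the claim. Now (i) follows from (7), since $\eta\ge1-2z$ and $2(1+\omega/e)<3.5$.

(ii) Normalize instead so that $\kappa_a$ is attained at $1$, with $x<1<y$. Put $U=\partial_ud_a(1,x)>0$ and $V=-\partial_ud_a(1,y)>0$. By convexity,

$$d_a(u,x)\ge\kappa_a+U(u-1),\qquad d_a(u,y)\ge\kappa_a-V(u-1).$$

Averaging with weights $V/(U+V)$ and $U/(U+V)$ shows that it suffices to prove $V\le2U$.

The first inequality at $u=x$ gives $\kappa_a\le U(1-x)$. Also

$$U=-\frac{\log(1-(1-a)(1-x))}{1-a}\ge1-x .$$

Thus $\kappa_a\le U\min\{1,U\}$.

For $t\ge1$ put $w=a+(1-a)t$ and $V(t)=(\log w)/(1-a)$. Then $V(t)\le t-1$, $V'(t)=1/w$ and $V(y)=V$. As $a/w\le1$, concavity of the logarithm yields

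$$\partial_td_a(1,t)=\frac1a\log\Big(1+\frac aw(t-1)\Big)\ge\frac{\log t}w\ge V'(t)\log(1+V(t)).$$

Integration over $[1,y]$ gives

$$\kappa_a\ge(1+V)\log(1+V)-V\ge\frac{V^2}{2+2V/3}.$$

If $V>2U$, then $\kappa_a>6U^2/(3+2U)>U\min\{1,U\}$, a contradiction. □

To combine the colors, we temporarily drop the constraint on total mass. Put

$$K_a(p,q)\triangleq\min_{\mu\in[0,\infty)^m}\max\{D_a(\mu\|p),D_a(\mu\|q)\}\le\sum_i\kappa_a(p_i,q_i).\tag{8}$$

A minimizer can be chosen with each $\mu_i$ between $p_i$ and $q_i$.

**Separation Theorem.** *Let $p,q$ be strictly positive, let $\nu$ be nonnegative, and let $a,a'\in[0,1)$. Then*

$$D_a(\nu\|p)\ge\xi K_a(p,q)\qquad\text{or}\qquad D_{a'}(\nu\|q)\ge\xi K_{a'}(p,q).$$

*Proof.* By symmetry assume $a\ge a'$. Moving $\nu_i$ to the nearest point of the interval between $p_i$ and $q_i$ lowers both divergences, so assume that it lies there. Put $A_i=d_a(\nu_i,p_i)$ and $B_i=d_{a'}(\nu_i,q_i)$, with sums $A$ and $B$. Below, $\kappa$ and $\eta$ are evaluated at $(p_i,q_i)$.

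If $p_i>q_i$, Lemma 1(i) gives $d_{a'}(\nu_i,p_i)\le A_i$ and $d_a(\nu_i,q_i)\le B_i$. By Lemma 2(ii),

$$\max\{\kappa_a,\kappa_{a'}\}\le A_i+\tfrac23B_i\qquad(p_i>q_i).\tag{9}$$

The proof splits at $a_0=13/40$, for which

$$1.665<\ell_{a_0}<1.666,\qquad\ell_{1-a_0}<1.21,\qquad 1-e^{-\ell_{a_0}}>0.81 .$$

*Let $a\ge a_0$.* Put $\tau=\omega/\ell_a\in[1.012,1.688]$. We claim that for every color

$$\tau A_i+B_i\ge\xi(\tau\kappa_a+\kappa_{a'}).$$

For $p_i>q_i$ this follows from (9), because $\xi(1+\tau)\le\tau$ and $\frac23\xi(1+\tau)\le1$. For $p_i\le q_i$, apply in turn Lemma 1(iii) with (5), Lemma 2(i), and Lemma 1(ii):

$$\tau A_i+B_i\ge\xi(1+\omega/e)\eta\ge\xi(\omega\kappa_1+\kappa_{a'})\ge\xi(\tau\kappa_a+\kappa_{a'}).$$

Summation and (8) give $\tau A+B\ge\xi(\tau K_a+K_{a'})$, which implies the assertion.

*Let $a<a_0$,* and suppose that $A<\xi K_a$. Taking $\mu=\nu$ in (8) and using Lemma 1(ii), we get $K_a\le\max\{A,1.21B\}$. Hence $A<1.21\,\xi B$.

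For $p_i\le q_i$, Lemma 1(i), Lemma 1(iii) with $\lambda=\ell_{a_0}$, and Lemma 2(i) give

$$A_i+B_i\ge d_{a_0}(\nu_i,p_i)+B_i\ge0.81\,\eta\ge0.81\,\kappa_{a'} .$$

For $p_i>q_i$, (9) gives $A_i+B_i\ge\kappa_{a'}$. Therefore

$$0.81\,K_{a'}\le A+B<(1+1.21\,\xi)B .$$

Since $\xi(1+1.21\,\xi)<0.809$, we conclude that $B\ge\xi K_{a'}$. □

The next lemma restores the constraint on total mass.

**Lemma 3.** *Let $p,q$ be strictly positive pmfs and let $a,a'\in[0,1)$. Then*

*(i) $1-e^{-C_a}\le K_a\le1$;*

*(ii) every pmf $\nu$ satisfies $D_a(\nu\|p)\ge C_a/6$ or $D_{a'}(\nu\|q)\ge C_{a'}/6$.*

*Proof.* Let $\mu$ and $w$ be nonnegative vectors with total masses $z>0$ and $s>0$. Then

$$\sum_ik(\mu_i,w_i)=zI(\mu/z\,\|\,w/s)+k(z,s),\qquad\sum_ik(p_i,w_i)=I(p\,\|\,w/s)+k(1,s).$$

Insert these identities in (1); for $a=0$ use the first with $w=p$. Doing the same for $q$, we obtain

$$\max\{D_a(\mu\|p),D_a(\mu\|q)\}\ge\min\{z,1\}\,C_a+d_a(z,1).\tag{10}$$

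(i) Apply (10) to a minimizer in (8) lying between $p$ and $q$. If $z\ge1$, then $K_a\ge C_a$. If $z<1$, then $K_a\ge zC_a+k(z,1)$ by Lemma 1(i). In both cases $K_a\ge1-e^{-C_a}$, using (5).

For the upper bound take $\mu=t(p+q)$ with $t=a/(1+a)$. For $a>0$, subadditivity gives

$$K_a\le d_a(t,1)+t\ell_a=\frac{\log(1+a)}a\le1 .$$

For $a=0$, the choice $\mu=0$ gives $K_0\le1$.

(ii) Write $A=D_a(\nu\|p)$ and $B=D_{a'}(\nu\|q)$. By the Separation Theorem and symmetry, assume $B\ge K_{a'}/2$. Let $S=\{i:p_i>q_i\}$.

Start from a minimizer for $K_{a'}$ lying between $p$ and $q$. For $i\in S$, raise its $i$-th coordinate to $\nu_i$ if it is smaller, and call the result $\mu$. The divergence from $q$ increases by at most $B$. The divergence from $p$ increases by no more than that from $q$, because $\partial_ud_{a'}(u,v)$ decreases in $v$. The mass of $\mu$ is at least $\nu(S)+p(S^c)$. If this number is at least $1/2$, then (10) gives

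$$C_{a'}\le2(K_{a'}+B)\le6B .$$

Otherwise $\nu(S^c)-p(S^c)>1/2$. Then $A\ge1/2\ge K_a/2$, by (3) and (i). Repeat the construction on $S^c$, starting from a minimizer for $K_a$ and exchanging $p$ and $q$. The resulting mass is at least $\nu(S^c)>1/2$, so $C_a\le2(K_a+A)\le6A$. □

**Adaptation Theorem.** *In every problem there is a rule, using neither $c$ nor $N$, such that for all $c\ge0$,*

$$\operatorname{eff}_c(T)\ge\rho\triangleq\max\Big\{\frac16,\ \xi\sqrt{(1-h)_+}\Big\}.$$

*Proof.* For separated $p,q$, Lemma 3(i), (8) and Lemma 2(i) give

$$1-e^{-E_a}\le K_a(p,q)\le\sum_i\eta(p_i,q_i).$$

Taking the infimum on the right shows that $e^{-E_a}\ge1-h$. Hence

$$K_a(p,q)\ge1-e^{-E_a}\ge E_ae^{-E_a/2}\ge E_a\sqrt{(1-h)_+}.$$

Consider the set

$$\Phi(\nu)\triangleq\{q\in\Phi:\ D_a(\nu\|q)<\rho E_a\text{ for some }a\in[0,1)\}.$$

It contains no separated pair. This follows from Lemma 3(ii) if $\rho=1/6$, and from the Separation Theorem otherwise.

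Let $T_n$ be the midpoint of the range of $\theta$ over $\Phi(\nu^n)$, or zero if that set is empty. An error implies $r\notin\Phi(\nu^n)$. In particular, $D_a(\nu^n\|r)\ge\rho E_a$ for the true $a$. Summing (2) over at most $(n+1)^m$ types gives $e_c(T)\ge\rho(1-a)E_a$. □

Together with the Lower Bound Theorem, this identifies the constant.

**Corollary.** *For $0<h_0<1$, let $\Xi(h_0)$ be the infimum of $\sup_T\inf_{c\ge0}\operatorname{eff}_c(T)$ over all problems with $h\le h_0$ and any finite number of colors. Then*

$$\xi\sqrt{1-h_0}\le\Xi(h_0)\le\xi .$$

In particular, half of the optimal exponent can be kept whenever $h\le0.01$.

## 7 MNPL and MAP with Unknown Reinforcement

Two simpler remedies suggest themselves. One is to run Pólya MNPL with a guessed value $c_0$. The other is to put a fixed positive prior on $\Phi\times\{0,\dots,c_0\}$ and select the composition with the largest posterior probability. Neither keeps a fixed fraction of the exponent.

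**Proposition.** *Let $c_0\ge0$ and $\varepsilon>0$. There is a selection problem, with two compositions and at most three colors, in which both methods have efficiency below $\varepsilon$. This happens at $c=1$ if $c_0=0$, and at $c=0$ if $c_0\ge1$.*

*Proof.* Let $\bar a$ correspond to $c_0$. By (1), $(1-a)D_a$ is nonincreasing in $a$. So by (2), the marginal likelihood of a composition has the exponent belonging to $c_0$. If $D_{\bar a}(\nu\|p)\ne D_{\bar a}(\nu\|q)$, then along types converging to $\nu$ both methods eventually choose the composition with the smaller divergence.

Let $c_0=0$ and use (4). For fixed $t$ and small $\gamma$ we have $k(t,\gamma)>k(t,1)$, so both methods choose $q$ when $s$ is small. Under $p$ and $c=1$ their efficiency is then at most $D_a(\nu\|p)/C_a(p,q)$. As in Section 5, this tends to $t/u_a$ when $s\to0$ and then $\gamma\to0$. Take $t$ small.

Let $c_0\ge1$, and put

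$$p=(s,1-2s,s),\qquad q=(1-\gamma-s,s,\gamma),\qquad\nu=(0,t,1-t).$$

At $s=\gamma=0$,

$$D_{\bar a}(\nu\|p)=d_{\bar a}(t,1)+(1-t)\ell_{\bar a}<\ell_{1-\bar a}+\ell_{\bar a}=D_{\bar a}(\nu\|q).$$

By continuity, both methods choose $p$ for some fixed $\gamma>0$ and all small $s>0$. As $s\to0$ we have $D_0(\nu\|q)=t\log(1/s)+O(1)$, whereas

$$C_0(p,q)\ge-\log\sum_i\sqrt{p_iq_i}\ge\tfrac12\log(1/s)-\log3 .$$

The efficiency at $c=0$ is thus at most $2t+o(1)$. Again take $t$ small. □

## 8 Summary

For a correctly specified urn with finitely many colors and positive proportions, the Pólya L-divergence yields the optimal error exponent when $c\ge0$ is known. Its dependence on $c$ cannot be removed for free. A single rare color can force every rule to give up almost half of the exponent, either under *iid* sampling or under strong reinforcement.

As the separation tends to zero, this two-color example is the worst case among all such models, and the fraction that can be kept is exactly $\xi=0.50285\ldots$. At any separation, $1/6$ can be kept. Whether $\xi$ can be kept at every separation remains open. The rule that achieves these bounds compares each Pólya L-divergence with its own optimal exponent. Guessing $c$, or averaging over a bounded range of $c$ with a prior, gives no such guarantee.
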